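# Worst-Case Loss of Independent Page Encoding in Multilevel Flash Memories: A Tight Logarithmic Bound over All Labelings

Claude

*Autonomous unpublished manuscript*

### Abstract

A multilevel flash memory whose $k$ pages are encoded independently is a $k$-user multiple access channel, and the point-to-point capacity of a cell is an upper bound on its sum rate. In this work, we determine how far below this bound the sum rate can remain after the labeling of the cell levels, the input distributions, and the decoder have all been optimized. We consider memoryless channels and one-to-one labelings of single cells. For every channel and all page alphabets, some labeling loses at most $\log_2 k$ bits per cell. This bound is exact in the limit of large page alphabets. For binary pages, we construct channels on which every labeling loses at least $\log_2 k-c_0$ bits, where $c_0$ is a large absolute constant. Both lower bounds hold for suitably placed voltage levels with additive Gaussian-mixture noise, and neither time sharing of labelings nor additional reads can remove them. In comparison, a binary labeling that is fixed in advance loses $k-\log_2k+O(1)$ bits in the worst case.

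## I. Introduction

A NAND flash memory cell stores $k$ bits in one of $2^k$ voltage levels, with $k=2$ for a multi-level cell (MLC) and $k=3$ for a three-level cell (TLC). The bits belong to $k$ different pages, and each page has its own encoder. A *labeling* specifies which level represents each bit pattern.

Huang, Siegel, and Yaakobi [9] modeled such a memory as a multiple access channel with one user per page. For uniform inputs, they compared Treating Interference as Noise (TIN) decoding with Successive Cancelation (SC) decoding, and studied the choice of labeling, time sharing of labelings, and additional reads. Their starting point was that the point-to-point capacity of a cell is only an upper bound on the sum rate of independently encoded pages.

However, the size of this gap was not determined. With uniform inputs, all labelings have the same SC sum rate [9, Lemma 10]. With nonuniform inputs the labeling matters, and a designer can choose among $(2^k)!$ labelings and all product distributions. Our goal is to find how much of the gap these choices can close. We prove the following results.

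1) For a fixed labeling of binary pages, the worst-case loss is $k-\log_2k+O(1)$ bits (Theorem 3).

2) With the best labeling, the loss is at most $\log_2k$ bits for every channel and all page alphabets. It is at most $\log_2(3/2)$ for MLC and $\log_2(9/4)$ for TLC (Theorem 4).

3) If each page stores $b$ bits per cell, the worst-case loss with the best labeling tends to exactly $\log_2k$ as $b\to\infty$ (Theorem 8).

4) For binary pages, the worst-case loss with the best labeling is at least $\log_2k-c_0$ (Theorem 12). This is our main result. The constant $c_0$ is large, so the theorem describes the growth in $k$ and gives no numerical lower bound for current devices.

Several earlier works consider a fixed labeling. The best rate with independent bit levels appears in the study of shaped multilevel coding [8], and Böcherer [2] gave a cost-constrained example in which dependent bit levels are strictly better. Noorzad, Effros, Langberg, and Ho [11] constructed two-user channels whose cooperation gain is linear in the number of input bits. Yao and Jafar [14] obtained multiplicative gains approaching the number of users, already with non-signaling assistance. The channels in [11] and [14] are deterministic, and such channels lose less than one bit after relabeling (Remark 2).

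If many-to-one mappings with arbitrarily many input bits are allowed, Gallager's construction [7, Sec. 6.2] makes the loss arbitrarily small. A flash cell has no such spare bits. Optimization over one-to-one labelings was studied for source coding by Painsky, Rosset, and Feder [12], who showed that the worst-case total correlation of $k$ bits remains $\Theta(k)$. We are not aware of an earlier unbounded lower bound on the loss of independent encoding that holds for all labelings.

The rest of the paper proceeds as follows. Section II gives the model. Section III treats a fixed labeling and proves the upper bound for the best labeling. Section IV introduces the channels used for the lower bounds and settles the case of large page alphabets. Section V treats binary pages, and Section VI concludes.

We write $\log$ for $\log_2$, $[i:j]$ for $\{i,\ldots,j\}$, and $D(\cdot\|\cdot)$ for relative entropy. For $u\in\mathbb R$, $\{u\}$ is the fractional part, $\|u\|$ is the distance to the nearest integer, and $\operatorname{dist}(u,\mathcal S)$ is the distance to a set $\mathcal S$. The *density* of a periodic subset of $\mathbb R$ is its measure in one period divided by the period. All constants in $O(\cdot)$ are absolute.

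## II. System Model for Independently Encoded Pages

There are $k\geqslant2$ pages. Page $i$ writes a symbol $X_i\in[0:q_i-1]$ to each cell, where $q_i\geqslant 2$. The pages are *binary* if all $q_i=2$. The set $\mathcal V$ of levels has size $N=q_1\cdots q_k$, and a labeling is a bijection $\sigma$ from the input tuples to $\mathcal V$. The level $V=\sigma(X_1,\ldots,X_k)$ is read through a memoryless channel with transition matrix $W(y|v)$ and finite output alphabet.

An important special case is the additive model of [9], in which $\mathcal V\subset\mathbb R$ and

$$\tilde Y=\sigma(X_1,\ldots,X_k)+Z,\qquad Y=Q(\tilde Y). \tag{1}$$

Here the noise $Z$ is independent of the inputs, and the quantizer $Q$ is given by finitely many read thresholds.

Let $I(P,W)$ be the value of $I(V;Y)$ when $V$ has distribution $P$. The point-to-point capacity is $C(W)=\max_PI(P,W)$. By the multiple access coding theorem [4, Ch. 4], the largest achievable sum rate under a labeling $\sigma$ is

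$$r_\sigma(W)=\max_{p(x_1)\cdots p(x_k)}I(X_1,\ldots,X_k;Y),$$

and SC decoding achieves it.

**Definition 1** *A distribution on $\mathcal V$ is called separable if it is the distribution of $\sigma(X_1,\ldots,X_k)$ for some labeling $\sigma$ and some independent inputs. We define*

$$r^*(W)=\max_\sigma r_\sigma(W)=\max_{P\text{ separable}}I(P,W),\qquad \Delta(W)=C(W)-r^*(W).$$

*For $q_1=\cdots=q_k=q$, the worst-case loss is $\Delta_k(q)=\sup_W\Delta(W)$.*

**Remark 1** Time sharing of labelings cannot give a sum rate above $r^*(W)$. In any code with independent messages and separate encoders, the level of each cell has a separable distribution, even if the labeling varies from cell to cell. The claim then follows from Fano's inequality and memorylessness. □

We will use the following standard consequence of the optimality conditions for capacity.

**Lemma 2.** *Let $P^*$ achieve $C(W)$. Then $P^*(v)\leqslant2^{-C(W)}$ for all $v$, and $I(P,W)\geqslant C(W)-D(P\|P^*)$ for all $P$.*

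*Proof:* Write $PW$ for the output distribution induced by $P$. By [7, Theorem 4.5.1], $D(W(\cdot|v)\|P^*W)=C(W)$ whenever $P^*(v)>0$. The first claim follows because $P^*W\geqslant P^*(v)W(\cdot|v)$. If $D(P\|P^*)$ is finite, averaging over $P$ gives $I(P,W)=C(W)-D(PW\|P^*W)$. The second claim follows by data processing. ∎

## III. Sum Rates with a Fixed Labeling and with the Best Labeling

In this section, we show that adapting the labeling to the channel reduces the worst-case loss from linear to logarithmic in $k$.

### A. A Fixed Labeling

The lower bound in the next theorem uses a channel that erases all inputs outside a chosen set, as in [11].

**Theorem 3.** *For binary pages and any labeling $\sigma$,*

$$k-\log k-\log(2e)\leqslant\sup_W\big(C(W)-r_\sigma(W)\big)\leqslant k-\log k+1.$$

*Proof:* Let $\mathcal A\subset\{0,1\}^k$ be a shortened Hamming code with $\lceil\log(k+1)\rceil$ parity checks, so that $|\mathcal A|\geqslant2^k/(2k)$. The channel outputs $x=(x_1,\ldots,x_k)$ if $x\in\mathcal A$, and an erasure otherwise. Then $C(W)\geqslant k-\log(2k)$.

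Let $p=p_1\cdots p_k$ be a product distribution. If $p(x)>0$, the $k$ Hamming neighbors of $x$ have total probability

$$p(x)\sum_{i=1}^k\Big(\frac1{p_i(x_i)}-1\Big)\geqslant p(x)\ln\frac1{p(x)}.$$

Neighbors of codewords lie outside $\mathcal A$, and no two codewords share a neighbor. Hence $\sum_{x\in\mathcal A}p(x)\ln(1/p(x))\leqslant\beta$, where $\beta$ is the erasure probability. It follows that $H(Y)\leqslant(\beta+\beta\ln(1/\beta))\log e\leqslant\log e$, which proves the lower bound.

For the upper bound, let $W$ be arbitrary, and put $C=C(W)$ and $s=k-C$. If $s\geqslant\log k$, the loss is at most $C\leqslant k-\log k$. Otherwise $C\geqslant k/3$. By Lemma 2, the uniform distribution is a mixture in which $P^*$ has weight $2^{-s}$. By concavity of mutual information, $r_\sigma(W)\geqslant z$, where $z=C2^{-s}$. Since $z-\log z>0.9$ for all $z>0$,

$$C-r_\sigma(W)\leqslant k-s-z=k-\log C-(z-\log z)\leqslant k-\log k+1.\qquad∎$$

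### B. The Best Labeling

We rank the levels by their probabilities under $P^*$ and label them in natural order. Splitting a distribution into nearly uniform layers is a standard technique, and shaping a single bit level has been used for amplitude modulation [10]. The following theorem combines these ideas in a way that has no dependence on the number of levels.

**Theorem 4.** *For all page alphabets and every channel $W$, we have $\Delta(W)\leqslant\log k$. This is achieved with inputs for which every page but one is either uniform or constant. For binary pages,*

$$\Delta(W)\leqslant\log\min\Big\{k-1+2^{1-k},\ \frac{2(k+1)}3\Big\}. \tag{2}$$

*Proof:* Number the levels so that their probabilities under $P^*$ satisfy $p_1\geqslant\cdots\geqslant p_N$. Let $N_0=1$ and $N_j=q_1\cdots q_j$. We map $(x_1,\ldots,x_k)$ to level $1+\sum_ix_iN_{i-1}$.

Fix $j\in[1:k]$. For $u\in[0:q_j-1]$, let group $u$ consist of the levels in $[uN_{j-1}+1:(u+1)N_{j-1}]$, and let $\gamma_u$ be the geometric mean of their probabilities. Put $Z_j=N_{j-1}\sum_u\gamma_u$.

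Suppose that $Z_j>0$. Take pages $1,\ldots,j-1$ uniform, set pages $j+1,\ldots,k$ to zero, and let $P(X_j=u)=N_{j-1}\gamma_u/Z_j$. The resulting separable distribution $P_j$ gives probability $\gamma_u/Z_j$ to each level of group $u$. Therefore

$$D(P_j\|P^*)=\sum_{u:\gamma_u>0}\frac{N_{j-1}\gamma_u}{Z_j}\Big(\log\frac{\gamma_u}{Z_j}-\log\gamma_u\Big)=-\log Z_j.$$

By Lemma 2,

$$\Delta(W)\leqslant-\log\mu,\qquad\text{where }\mu=\max_jZ_j. \tag{3}$$

Let $m_1=P^*([1:N_1])$ and $m_j=P^*([N_{j-1}+1:N_j])$ for $j\geqslant2$. We have $Z_1=m_1$. For $j\geqslant2$, every probability in group $u+1$ is at most $\gamma_u$, so $Z_j\geqslant m_j$. Since $\sum_jm_j=1$, we get $\mu\geqslant1/k$.

Now let the pages be binary. For $j\geqslant2$ and $M=2^{j-1}$, we have $Z_j\geqslant M(p_M+p_{2M})$. Hence

$$m_j\leqslant(M-1)p_M+p_{2M}\leqslant(1-2^{1-j})\mu.$$

Summing these bounds with $m_1\leqslant\mu$ gives $1\leqslant(k-1+2^{1-k})\mu$.

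We also have $Z_j\geqslant m_j+m_{j+1}/2$ for $j\geqslant 2$, with $m_{k+1}=0$. Summing gives $(k-1)\mu\geqslant\frac32(1-m_1)-\frac12m_2\geqslant\frac32-2\mu$, which completes the proof of (2). ∎

**Example 1** Consider the early stage Program/Erase cycling model of [9, Table I] at the boundary values $a_1=b_1=1$ and $c_1=1/2$. The third level is read as the fourth with probability $1/2$, and there are no other errors. The optimality conditions give $C=\log(13/4)$ and $P^*=(4,4,2,3)/13$. This maximizer is unique because $W$ is invertible.

The four probabilities of a separable distribution split into two pairs with equal products, so $P^*$ is not separable. On the other hand, $Z_2=2(4+\sqrt6)/13$. By (3), $0<\Delta(W)<0.012$. Uniform inputs lose about $0.045$ bits.

**Remark 2** Deterministic channels cannot show that Theorem 4 is tight. Suppose that such a channel has $M$ distinct outputs, with $N_{j-1}\leqslant M\leqslant N_j$. The uniform distribution on $N_{j-1}\lfloor M/N_{j-1}\rfloor>M/2$ levels with distinct outputs is separable. Thus $\Delta(W)<1$. □

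## IV. Lower Bounds for All Labelings

In this section, we construct channels for which no labeling is good. We handle all labelings at once through the self-information $U=-\log P(V)$. For a separable distribution,

$$U=\sum_{i=1}^k-\log p_i(X_i) \tag{4}$$

is a sum of independent random variables, whatever the labeling. On our channels, a rate near capacity requires $U$ to be spread over a prescribed set $\mathcal S$ while staying close to it. We then choose $\mathcal S$ so that a sum of the form (4) cannot do both.

### A. Clustered Channels

**Definition 5** *Let $N=2^n$ and $0<\eta<1$, and let $\mathcal S$ be a nonempty set of integers in $[\eta n,n-1]$. Partition $\mathcal V$ into clusters $\mathcal V_j$ of size $2^j$, $j\in\mathcal S$, and a remaining cluster $\mathcal V_0$. Put $\alpha_j=\eta n/j$ for $j\in\mathcal S$, and $\alpha_0=0$. The clustered channel $W_{\mathcal S}$ reads a level $v\in\mathcal V_j$ as $v$ with probability $\alpha_j$, and as an erasure symbol $\mathsf e_j$ otherwise.*

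Let $J$ be the index of the cluster containing $V$. The output determines $J$, so

$$I(P,W_{\mathcal S})=H(J)+\sum_{j\in\mathcal S}P(J=j)\,\alpha_jH(V|J=j). \tag{5}$$

Taking $J$ uniform on $\mathcal S$, and $V$ uniform in its cluster, gives

$$C(W_{\mathcal S})\geqslant\eta n+\log|\mathcal S|. \tag{6}$$

**Lemma 6.** *For any distribution $P$ on $\mathcal V$, let $A=\mathbb E|U-J|+\mathbb E\operatorname{dist}(J,\mathcal S)$. Then*

$$I(P,W_{\mathcal S})-\eta n\leqslant\min\Big\{H(J),\ 2H(J)+1-\frac{\eta A}2\Big\}.$$

*Proof:* Let $G_j=j-H(V|J=j)\geqslant0$ for $j\in\mathcal S$, and let $G_0=n$. Since $\alpha_j\geqslant\eta$ for $j\in\mathcal S$, equation (5) gives

$$I(P,W_{\mathcal S})\leqslant\eta n+H(J)-\eta\,\mathbb EG_J. \tag{7}$$

This proves the first bound.

Given $J=j\in\mathcal S$, we have $U-j=-\log P(J=j)-T$, where $T=\log\big(2^jP(V|J=j)\big)$. The conditional mean of $T$ is $G_j$. The conditional mean of its negative part is at most $\max_{0<z\leqslant1}z\log(1/z)<1$. Hence

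$$\mathbb E\big[|U-j|\,\big|\,J=j\big]\leqslant-\log P(J=j)+G_j+2.$$

For the remaining cluster, $\mathbb E[U|J=0]\leqslant-\log P(J=0)+n$ and $\operatorname{dist}(0,\mathcal S)\leqslant n$. Averaging gives $A\leqslant H(J)+2\mathbb EG_J+2$. Substituting this in (7) proves the second bound. ∎

The next lemma shows that clustered channels can be approximated within the additive model, in a way that additional reads do not affect.

**Lemma 7.** *For every clustered channel and every $\epsilon>0$, there are distinct real levels, a noise $Z$ that is a finite mixture of zero-mean Gaussians, and a quantizer $Q$ in (1) such that, for every $P$,*

$$I(P,W_{\mathcal S})-\epsilon\leqslant I(V;Y)\leqslant I(V;\tilde Y)\leqslant I(P,W_{\mathcal S})+\epsilon.$$

*Proof:* Let $M$ be large. Place the levels of $\mathcal V_j$ in an arithmetic progression starting at $j$, with spacing $M^{-2j}$ for $j\in\mathcal S$ and spacing $M^{-2n}$ for $j=0$.

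Since $\alpha_j$ decreases on $\mathcal S$, there is a random variable $T\in\mathcal S\cup\{0\}$, independent of $V$, with $P(T\geqslant j)=\alpha_j$ for $j\in\mathcal S$. Given $T$, let $Z$ be Gaussian with mean zero and standard deviation $M^{-2T-1}$.

Call cluster $j$ *resolved* if $j\in\mathcal S$ and $T\geqslant j$. This event has probability $\alpha_j$. The standard deviation is at most $1/M$ times the spacing of a resolved cluster, and at least $M$ times the spacing of an unresolved one. It is always at most $1/M$.

Put thresholds at the half-integers in $[-1,n]$, and at half a spacing on each side of each level. Map the quantization interval containing a level $v$ to $v$. For $j\in\mathcal S$, map the other intervals within $1/2$ of $j$ to $\mathsf e_j$, and map all remaining intervals to $\mathsf e_0$. As $M\to\infty$, the resulting transition matrix converges to $W_{\mathcal S}$. Uniform continuity of mutual information and data processing give the first two inequalities.

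Finally, $I(V;\tilde Y)\leqslant H(J)+I(V;\tilde Y|J,T)$. Given $J=j$ and $T$, the mutual information is at most $H(V|J=j)$ if cluster $j$ is resolved. Otherwise it is at most $\frac12\log(1+4^n/M^2)$, by the Gaussian capacity formula. The last inequality now follows from (5). ∎

### B. Large Page Alphabets

The following theorem shows that the bound $\log k$ in Theorem 4 cannot be lowered for any $k$.

**Theorem 8.** *For every $k\geqslant2$, $\lim_{b\to\infty}\Delta_k(2^b)=\log k$. The same limit holds if the supremum is restricted to channels of the form (1).*

*Proof:* By Theorem 4 and Lemma 7, it suffices to prove the lower bound with clustered channels. Fix $\eta\in(0,1)$ and a positive integer $m$. Choose a set $\mathcal S_\infty\subset(\eta k,k)$ of $m$ numbers that are linearly independent over the rationals and at least $(1-\eta)k/(m+1)$ apart. A small generic perturbation of equally spaced points has these properties. A closed interval of length one contains at most

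$$m'=1+\frac{m+1}{(1-\eta)k}$$

of these numbers. Let $n=kb$ and $\mathcal S=\{\lfloor bs\rfloor:s\in\mathcal S_\infty\}$. For large $b$, this set consists of $m$ integers in $[\eta n,n-1]$. We claim that

$$\limsup_{b\to\infty}\big(r^*(W_{\mathcal S})-\eta n\big)\leqslant\log m'. \tag{8}$$

Suppose not. Then, for some $\epsilon>0$ and infinitely many $b$, a separable $P$ has $I(P,W_{\mathcal S})\geqslant\eta n+\log m'+\epsilon$. Since $H(J)\leqslant\log(m+1)$, Lemma 6 shows that $A$ is bounded along this sequence. It also shows that $H(J)\geqslant\log m'+\epsilon$. In particular, $P(J=0)\leqslant A/(\eta n)\to0$ and $\mathbb E|U-J|/b\to0$.

The $i$th summand $U_i$ in (4) is nonnegative and satisfies $P(U_i>b+z)\leqslant2^{-z}$ for $z\geqslant0$. Passing to a subsequence, we may assume that each $U_i/b$ converges in distribution to a variable $\Xi_i\in[0,1]$. We may also assume that the cluster probabilities converge, which defines a distribution $\pi$ on $\mathcal S_\infty$. Then $\pi$ is the distribution of $\Xi_1+\cdots+\Xi_k$ with independent summands.

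If two of the $\Xi_i$ were nonconstant, the support of $\pi$ would contain $s$, $s+a$, $s+a'$, and $s+a+a'$ for some $a,a'>0$. This contradicts linear independence. Thus at most one $\Xi_i$ is nonconstant, and $\pi$ is supported in an interval of length one. Hence $H(J)\to H(\pi)\leqslant\log m'$, a contradiction.

By (6) and (8), $\liminf_b\Delta_k(2^b)\geqslant\log(m/m')$. Let $m\to\infty$ and then $\eta\to0$. ∎

## V. The Lower Bound for Binary Pages

In this section, we return to one bit per page. Discard the constant pages, and let $\varepsilon_i\in(0,1/2]$ be the probability of the less likely value of page $i$. Then (4) becomes

$$U=u_0+\sum_ia_i\xi_i,\qquad a_i=\log\frac{1-\varepsilon_i}{\varepsilon_i}\geqslant0, \tag{9}$$

where $u_0$ is a constant and the $\xi_i$ are independent Bernoulli variables with means $\varepsilon_i\leqslant2^{-a_i}$.

To obtain a loss of $\log k-O(1)$ from (6), we need $\mathcal S$ to contain a constant fraction of the integers in $[k/2,k-1]$. Such a set has many additive relations, so the argument of Theorem 8 does not apply. Instead, we remove from the integers a sparse family of long intervals, arranged so that any widely spread sum (9) falls deep inside one of them with non-negligible probability.

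### A. Sparse Sets Meeting Subset Sums

The sum of squares used below comes from the constructions of progression-free sets by Behrend [1] and Rankin [13]. Very dense progression-free sets also appear in the work of Fox and Hunter [6], and subset sums in random sets are studied in [3]. We need a version for real numbers that tolerates perturbations. It is only a tool here, and we do not optimize its parameters.

We begin with two elementary facts.

*Selection.* Let $\phi$ be a periodic step function with finitely many values. Consider a family of finite sets $\mathcal P\subset\mathbb R$ such that $|\phi(\mathcal P)|\geqslant m$ for each of them, and at most $\Lambda$ different images $\phi(\mathcal P)$ occur. Then some union of level sets of $\phi$, of density at most $2\ln(4\Lambda)/m$, meets every $\mathcal P$.

To see this, keep each value of $\phi$ independently with probability $\min\{1,\ln(4\Lambda)/m\}$. Some image is missed with probability at most $1/4$. By Markov's inequality, the density bound fails with probability at most $1/2$.

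*Counting.* Consider $w$ linear functions of $f$ real variables, at the points where all of them have absolute value at most $R$, with $R\geqslant1$. The vector of their integer parts takes at most $(7wR)^f$ values.

Indeed, this vector is determined by the position of the point relative to at most $w(2R+1)$ hyperplanes. An arrangement of $s$ hyperplanes in $\mathbb R^f$ has at most $\sum_{i\leqslant f}2^i\binom si\leqslant(2s+1)^f$ faces.

**Lemma 9.** *Let $t$ be a sufficiently large power of two, and put $\ell=\lceil t^{9/10}\rceil$ and $d=2\log t$. There is a periodic set $\mathcal F_t\subset\mathbb R$ whose $2^t$-neighborhood has density $O(t^{-1/10})$ and which has the following property. Let $x\in\mathbb R$ and $a_1,\ldots,a_\ell\in[2^{3t},2^{6t}]$, and suppose that either*

*1) $a_1,\ldots,a_\ell$ lie in an interval of length $2^{2t}$, or*

*2) the $2^d$ subset sums of $a_1,\ldots,a_d$ differ pairwise by at least $2^{2t}$.*

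*Then $x+\sum_{i\in\mathcal R}a_i\in\mathcal F_t$ for some, possibly empty, $\mathcal R\subseteq[1:\ell]$.*

*Proof:* Divide all lengths by $2^{3t}$ and put $\delta=2^{-t}$. Now $a_i\in[1,2^{3t}]$, the length in conditions 1) and 2) is $\delta$, and the neighborhood has radius $\delta^2$. Define

$$h=\lceil t^{1/5}\rceil,\quad g=\lceil t^{2/5}\rceil,\quad L=g!,\quad K=\ell^2L,\quad B=2^{\lceil4t/h\rceil}.$$

All sets below have period $B^h\in[2^{4t},2^{5t}]$. For a positive integer $M$, let

$$\phi_M(u)=\big(\lfloor M\{u/B^r\}\rfloor\big)_{r=1}^h,\qquad\psi(u)=\Big\lfloor4B^2\sum_{r=1}^h\{Lu/B^r\}^2\Big\rfloor.$$

Let $\mathcal E_0$ be the set of $u$ with $\|Lu/B^r\|\leqslant1/\ell$ for some $r\in[1:h]$. Its density is at most $2h/\ell$.

We first construct a set that meets every progression $\mathcal P=\{x+ja:j\in[0:\ell-1]\}$ with $a\in[1,2^{3t}]$. Coordinate $r$ of $\phi_M(x+ja)$ equals $\lfloor M(\{x/B^r\}+j\{a/B^r\})\rfloor$ modulo $M$. By counting, there are at most $(7M\ell^2)^{2h}$ images $\phi_M(\mathcal P)$. We distinguish three cases.

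*Case 1: $|\phi_K(\mathcal P)|=\ell$.* By selection, all these progressions are met by a set $\mathcal E_1$ of density $O(h\log(K\ell)/\ell)=O(t^{-3/10}\log t)$.

*Case 2: $|\phi_{2\ell}(\mathcal P)|\geqslant g$.* All these progressions are met by a set $\mathcal E_2$ of density $O(h(\log\ell)/g)=O(t^{-1/5}\log t)$.

*Case 3: neither condition holds, and $x\notin\mathcal E_0$.* Two terms of $\mathcal P$ have the same value of $\phi_K$. Hence, for some $s\in[1:\ell-1]$ and all $r$,

$$a/B^r=\theta_r+\zeta_r,\qquad\theta_r\in\tfrac1s\mathbb Z,\quad|\zeta_r|<1/K.$$

Suppose that $(\theta_1,\ldots,\theta_h)$ has order greater than $g$ in $(\mathbb R/\mathbb Z)^h$. Then for each $j\in[1:g]$, some $r$ satisfies

$$\|ja/B^r\|\geqslant1/s-g/K>1/(2\ell).$$

The first $g$ terms of $\mathcal P$ then have distinct values of $\phi_{2\ell}$, which is Case 2. So the order is at most $g$, and it divides $L$.

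It follows that $La/B^r\equiv v_r\pmod1$, where $v_r=L\zeta_r$ and $|v_r|<1/\ell^2$. Since $x\notin\mathcal E_0$,

$$\{L(x+ja)/B^r\}=\{Lx/B^r\}+jv_r\qquad\text{for }j\in[0:\ell-1].$$

Thus $\psi(x+ja)=\lfloor\beta_0+\beta_1j+\beta_2j^2\rfloor$ with $\beta_2=4B^2\sum_rv_r^2$.

Let $r\geqslant1$ be the least integer with $La/B^r<1/2$. We have $r\leqslant h$, because $L=2^{o(t)}$. For this $r$, $|v_r|=La/B^r\geqslant1/(2B)$, so $\beta_2\geqslant1$. On either side of its vertex, the quadratic therefore changes by at least one between consecutive integers. Hence $|\psi(\mathcal P)|\geqslant\ell/2$.

The $\ell$ values of the quadratic are linear in $(\beta_0,\beta_1,\beta_2)$ and lie in $[0,4B^2h]$. By counting, at most $(28\ell B^2h)^3$ images $\psi(\mathcal P)$ occur. By selection, all progressions in Case 3 are met by a set $\mathcal E_3$ of density $O(t^{4/5}/\ell)=O(t^{-1/10})$.

The set $\mathcal E=\mathcal E_0\cup\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3$ meets every progression considered. In a unit interval, $\phi_K$, $\phi_{2\ell}$, and the indicator of $\mathcal E_0$ have $O(hK)$ jumps. The function $\psi$ has $O(h^2LB^2)$ jumps there, since it is monotone on each of $O(hL)$ pieces. So $\mathcal E$ has $2^{o(t)}$ boundary points per unit length, and its $(\ell+1)\delta$-neighborhood still has density $O(t^{-1/10})$.

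Let $\mathcal F'$ be the $\ell\delta$-neighborhood of $\mathcal E$. Under condition 1), $x+a_1+\cdots+a_j$ is within $\ell\delta$ of $x+ja_1$. Hence one of these partial sums lies in $\mathcal F'$.

For condition 2), use $\chi(u)=\lfloor u/\delta\rfloor\bmod(B^h/\delta)$. The $2^d=t^2$ points $x+\sum_{i\in\mathcal R}a_i$, $\mathcal R\subseteq[1:d]$, are at least $\delta$ apart and span less than $B^h-\delta$. So they have distinct values of $\chi$. By periodicity we may take $x\in[0,B^h)$. Counting in the $d+1$ variables $x,a_1,\ldots,a_d$ then gives $2^{O(t\log t)}$ images.

Selection gives a set $\mathcal F''$ of density $O((\log t)/t)$ that meets all these configurations. It is a union of intervals of length $\delta$, so passing to its $\delta^2$-neighborhood at most triples the density. Scaling $\mathcal F'\cup\mathcal F''$ back by $2^{3t}$ gives $\mathcal F_t$. ∎

### B. Self-Information of Binary Pages

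For a sum of the form (9), let

$$\lambda_t=\sum_{i:\ 2^{3t}\leqslant a_i<2^{6t}}\varepsilon_i$$

be the expected number of jumps at scale $t$. The next lemma shows that even rare jumps at this scale lead to $\mathcal F_t$ with non-negligible probability.

**Lemma 10.** *Let $t$ be a sufficiently large power of two. If $U$ has the form (9) and $\lambda_t\geqslant t^{-2}$, then $P(U\in z+\mathcal F_t)\geqslant2^{-t/2}$ for every $z\in\mathbb R$.*

*Proof:* Each index counted in $\lambda_t$ has $\varepsilon_i\leqslant2^{-a_i}\leqslant t^{-10}$. Choose a set $\mathcal I$ of these indices with $\lambda=\sum_{i\in\mathcal I}\varepsilon_i\in[t^{-2},2t^{-2}]$. Condition on all $\xi_i$ with $i\notin\mathcal I$, so that $U-z=x+\sum_{i\in\mathcal I}a_i\xi_i$ for a fixed $x$.

As an auxiliary experiment, draw $i_1,\ldots,i_\ell$ independently from $\mathcal I$, with probabilities $\varepsilon_i/\lambda\leqslant t^{-8}$. Call the draw *good* if the indices are distinct and $a_{i_1},\ldots,a_{i_\ell}$ satisfy condition 1) or 2) of Lemma 9. We claim that the draw is good with probability at least $t^{-6\ell}$.

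Suppose first that some interval of length $2^{2t}$ contains $a_{i_1}$ with probability at least $t^{-5}$. Then the indices are distinct and satisfy condition 1) with probability at least $(t^{-5}-\ell t^{-8})^\ell\geqslant t^{-6\ell}$.

Suppose next that there is no such interval. Condition 2) fails only if a nontrivial combination of $a_{i_1},\ldots,a_{i_d}$ with coefficients in $\{-1,0,1\}$ has absolute value below $2^{2t}$. For each combination this has probability at most $2t^{-5}$, by conditioning on all but one of its terms. There are at most $3^d\leqslant t^4$ combinations, and an index repeats with probability at most $\ell^2t^{-8}$. So the draw is good with probability at least $1/2$, and the claim holds.

For $s\in[0:\ell]$, let

$$w_s=\sum_{\mathcal T}\prod_{i\in\mathcal T}\varepsilon_i,$$

where the sum is over the $s$-subsets $\mathcal T\subseteq\mathcal I$ with $x+\sum_{i\in\mathcal T}a_i\in\mathcal F_t$. Any $s$ specified draws form such a subset with probability $s!\lambda^{-s}w_s$. By Lemma 9 and a union bound over the $2^\ell$ sets of positions, some $s$ satisfies $s!\lambda^{-s}w_s\geqslant2^{-\ell}t^{-6\ell}$.

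Since $\prod_{i\in\mathcal I}(1-\varepsilon_i)\geqslant1-\lambda\geqslant1/2$, the conditional probability that $U-z\in\mathcal F_t$ is at least

$$\frac{w_s}2\geqslant\frac12\Big(\frac1{2\ell t^8}\Big)^\ell=2^{-O(t^{9/10}\log t)}\geqslant2^{-t/2}.\qquad∎$$

We need two more standard tools. First, every integer-valued random variable $T$ satisfies

$$H(T)\leqslant2\,\mathbb E\log(1+|T|)+2, \tag{10}$$

by comparison with the distribution proportional to $(1+|z|)^{-2}$.

Second, consider a sum of independent variables, each within $a$ of its mean, with total variance $\nu^2$. By the Berry–Esseen theorem [5, Ch. XVI.5], the probability of any interval differs by $O(a/\nu)$ from its value for a Gaussian with the same mean and variance.

**Lemma 11.** *There is an absolute constant $c$ such that, for every $k\geqslant2$, some set $\mathcal S$ of at least $k/6$ integers in $[k/2,k-1]$ satisfies*

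$$H(\lfloor U\rfloor)\leqslant c\log\big(2+\mathbb E\operatorname{dist}(U,\mathcal S)\big)$$

*for every $U$ of the form (9).*

*Proof:* Fix a large absolute constant $t_0$ that is a power of two. We use two families of periodic sets:

1) the $2^t$-neighborhood of $\mathcal F_t$, for each power of two $t\geqslant t_0$;

2) the $(2\cdot8^m)$-neighborhood of $16^m\mathbb Z$, for each integer $m\geqslant t_0$.

Their densities are $O(t^{-1/10})$ and $2^{2-m}$, which sum to at most $1/2$ for large $t_0$. Translate each set by a shift chosen uniformly in its period. Every integer is then covered with probability at most $1/2$. So for some choice of shifts, at least half of the $\lfloor k/2\rfloor\geqslant k/3$ integers in $[k/2,k-1]$ are uncovered. Let $\mathcal S$ consist of these uncovered integers.

Fix $U$ and put $\rho=\mathbb E\operatorname{dist}(U,\mathcal S)$. Let $\tau$ be the largest power of two $t\geqslant t_0$ with $\lambda_t\geqslant t^{-2}$. If there is none, let $\tau=t_0/2$. In the first case, every point of the shifted $\mathcal F_\tau$ is at distance at least $2^\tau$ from $\mathcal S$, so Lemma 10 gives $\rho\geqslant2^{\tau/2}$. In both cases,

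$$\tau=O(\log(2+\rho)). \tag{11}$$

Write $U=U'+U''$, where $U''$ collects the terms $a_i\xi_i$ with $a_i\geqslant2^{6\tau}$. These terms belong to the scales $t=2\tau,4\tau,\ldots$, at which $\lambda_t<t^{-2}$. By subadditivity of $\log(1+u)$,

$$\mathbb E\log(1+U'')\leqslant\sum_{t=2\tau,4\tau,\ldots}(6t+1)t^{-2}\leqslant1. \tag{12}$$

Let $\nu^2$ be the variance of $U'$. We claim that

$$\log(1+\nu)=O(\log(2+\rho)). \tag{13}$$

If $\nu<2^{12\tau}$, this follows from (11). Otherwise, define $m$ by $16^m\leqslant\nu<16^{m+1}$. Then $m\geqslant t_0$, since $\nu\geqslant2^{6t_0}$.

Condition on $U''$. Some point $z$ of the shifted lattice $16^m\mathbb Z$ is within $\nu$ of the conditional mean of $U$. The interval $[z-8^m,z+8^m]$ lies within $2\nu$ of this mean, and $8^m\geqslant\nu^{3/4}/8$. Its Gaussian probability is therefore at least $c_1\nu^{-1/4}$ for an absolute constant $c_1>0$.

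The jumps of $U'$ are smaller than $2^{6\tau}\leqslant\nu^{1/2}$, so the Berry–Esseen error is $O(\nu^{-1/2})$. For large $t_0$, the interval thus has conditional probability at least $c_1\nu^{-1/4}/2$. All its points are at distance at least $8^m$ from $\mathcal S$. Hence $\rho\geqslant c_1\nu^{1/2}/16$, which proves (13).

Finally, let $T=\lfloor U\rfloor-\lfloor\mathbb EU'\rfloor$. We have $1+|T|\leqslant2(1+|U'-\mathbb EU'|)(1+U'')$. By (10), (12), and Jensen's inequality,

$$H(\lfloor U\rfloor)\leqslant2\log(1+\nu)+6.$$

The lemma follows from (13). ∎

### C. The Worst-Case Loss

We can now prove the main result.

**Theorem 12.** *There is an absolute constant $c_0$ such that, for every $k\geqslant2$,*

$$\log k-c_0\leqslant\Delta_k(2)\leqslant\log k.$$

*The lower bound is attained by a channel of the form (1) whose noise is a finite mixture of zero-mean Gaussians. It remains valid for that channel with any additional read thresholds and with time sharing of labelings.*

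*Proof:* The upper bound is Theorem 4. For the lower bound, take $n=k$, $\eta=1/2$, and the set $\mathcal S$ of Lemma 11. By (6),

$$C(W_{\mathcal S})\geqslant k/2+\log(k/6).$$

Let $P$ be separable, and let $A$ be as in Lemma 6. The triangle inequality gives $\mathbb E\operatorname{dist}(U,\mathcal S)\leqslant A$ and $\mathbb E|J-\lfloor U\rfloor|\leqslant A+1$. Hence

$$H(J)\leqslant H(\lfloor U\rfloor)+H(J-\lfloor U\rfloor)\overset{(a)}{\leqslant}(c+2)\log(2+A)+2,$$

where step (a) uses Lemma 11 for the first term, and (10) with Jensen's inequality for the second. By Lemma 6,

$$I(P,W_{\mathcal S})\leqslant\frac k2+5+\sup_{A\geqslant0}\Big((2c+4)\log(2+A)-\frac A4\Big)=\frac k2+O(1).$$

Thus $\Delta(W_{\mathcal S})\geqslant\log k-O(1)$.

Apply Lemma 7 with $\epsilon=1$. For the resulting channel, and for every refinement of its quantizer, both $C$ and $r^*$ are within one bit of their values for $W_{\mathcal S}$. Time sharing is covered by Remark 1. ∎

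**Remark 3** By (2), the term $-c_0$ cannot be replaced by $o(1)$. So for large $k$, the worst-case loss for binary pages is below its large-alphabet limit by an amount that lies between two positive constants. □

**Remark 4** For binary pages, Lemma 2, the proof of Theorem 4, and Theorem 12 also give

$$\log k-c_0\leqslant\sup_{P^*}\ \min_{P\text{ separable}}D(P\|P^*)\leqslant\log k,$$

where $P^*$ ranges over all distributions on $2^k$ points. With the arguments of the divergence exchanged, the same expression is the worst-case total correlation after the best relabeling, which is $\Theta(k)$ [12, Theorem 1]. □

## VI. Conclusion

We determined the worst-case cost of encoding the $k$ pages of a memoryless flash cell independently. A labeling adapted to the channel, with a single shaped page, always brings the SC sum rate within $\log k$ bits of the point-to-point capacity. This guarantee is exact in the limit of large page alphabets, and is tight up to an additive constant for binary pages. In particular, optimized inputs, relabeling, time sharing, and additional reads together cannot guarantee a gap that is bounded independently of $k$.

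The channels that show this have very unevenly spaced levels, and the loss on a particular device may be much smaller, as in Example 1. The exact worst-case losses for MLC and TLC remain open.

## References

[1] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proceedings of the National Academy of Sciences*, vol. 32, pp. 331–332, 1946.

[2] G. Böcherer, "Achievable rates for shaped bit-metric decoding," arXiv:1410.8075, 2014.

[3] D. Conlon, J. Fox, and B. Sudakov, "Short proofs of some extremal results," *Combinatorics, Probability and Computing*, vol. 23, pp. 8–28, 2014.

[4] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[5] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[6] J. Fox and Z. Hunter, "Three-color van der Waerden numbers grow super-exponentially," arXiv:2606.02541, 2026.

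[7] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[8] A. Guillén i Fàbregas and A. Martinez, "Shaping bits," arXiv:1001.3036, 2010.

[9] P. Huang, P. H. Siegel, and E. Yaakobi, "Performance of multilevel flash memories with different binary labelings: A multi-user perspective," *IEEE Journal on Selected Areas in Communications*, vol. 34, no. 9, Sept. 2016. Statement and table numbers refer to arXiv:1605.00738.

[10] O. İşcan, R. Böhnke, and W. Xu, "Probabilistically shaped multi-level coding with polar codes for fading channels," arXiv:1812.07864, 2018.

[11] P. Noorzad, M. Effros, M. Langberg, and T. Ho, "On the power of cooperation: Can a little help a lot? (Extended version)," arXiv:1401.6498, 2014.

[12] A. Painsky, S. Rosset, and M. Feder, "Large alphabet source coding using independent component analysis," arXiv:1607.07003, 2016.

[13] R. A. Rankin, "Sets of integers containing not more than a given number of terms in arithmetical progression," *Proceedings of the Royal Society of Edinburgh, Section A*, vol. 65, pp. 332–344, 1961.

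[14] Y. Yao and S. A. Jafar, "The capacity region of the multiple access channel with non-signaling assistance," arXiv:2608.13860, 2026.
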